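# INSTANCE-OPTIMAL ONLINE POSITRON EMISSION TOMOGRAPHY BY CLIPPED EXPONENTIATED GRADIENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reconstruction in positron emission tomography (PET) amounts to minimizing an expected logarithmic loss on the simplex in $\mathbb R^d$. Stochastic Soft-Bayes does so with $O(d)$ operations per sample and has error $O(\sqrt{d\log d/T})$ after $T$ samples. We propose a one-pass algorithm with the same amortized cost, nearly linear memory, and error $\tilde O(\min_k\{\mu_{k+1}+k/T\})$. Here, $\mu_k$ is the $k$-th eigenvalue of a rescaled Hessian, restricted to the nearly active voxels. In particular, the error is $\tilde O(k/T)$ if the system matrix has rank $k$ or only $k$ voxels are nearly active. Moreover, at every data distribution, the algorithm attains the local minimax error up to logarithmic factors in the error and the sample size. The data need not follow the Poisson model, and likelihood ratios need not be bounded.

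***Index Terms***— Positron emission tomography, stochastic optimization, logarithmic loss, local minimax optimality, partial coloring.

## 1. INTRODUCTION

A PET scanner records a very large number of events, from which an image with many voxels must be computed. Algorithms that read one event at a time, and then discard it, are therefore attractive. Their analysis is delicate, because the logarithmic loss is neither Lipschitz nor smooth.

Li [1] obtained such an algorithm from the portfolio selection method Soft-Bayes [2]. It takes $O(d)$ operations per sample, where $d$ is the number of voxels, and its expected error after $T$ samples is $O(\sqrt{d\log d/T})$. This guarantee is the same for all scanners and all data-sets. Yet some instances are far easier than others: the scanner may resolve only a few directions, or the data may rule out most voxels.

Can a single online algorithm be as accurate as each instance permits? We show that it can, up to logarithmic factors. The proposed algorithm has the following properties.

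- It reads each sample once, takes $O(d)$ amortized operations per sample, and stores $O(d\log(dT))$ numbers.
- Its error is always $\tilde O(d/T)$. It adapts to low rank, eigenvalue decay, and sparsity without being told about them (Theorem 1).
- It is locally minimax at every data distribution, including those the Poisson model cannot produce. The comparison is with estimators of unlimited time and memory (Theorem 2).

Throughout, $\tilde O$ hides powers of $\log(dT)$.

## 2. RELATED WORK

Expectation maximization has an error inversely proportional to the number of iterations (see [3]), but each iteration visits all the data. Among stochastic first-order methods, the best published guarantee we know is $\tilde O(d^2/\varepsilon^2)$ operations for error $\varepsilon$. It is attained in [1] and by the dual averaging method of Tsai, Cheng, and Li [4]. Theorem 1 gives $\tilde O(dk/\varepsilon)$ operations, where $k\le d$ is the rank or the number of nearly active voxels.

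Portfolio algorithms with optimal regret yield error $\tilde O(d/T)$ at a much higher cost per sample: $\tilde O(d^2T+d^3)$ in [5] and $O(d^5)$ in the recent work [6]. On the statistical side, Compton et al. [7] estimate mixtures without bounded density ratios, optimally in the worst case over the components. Dalalyan and Sebbar [8] prove fast sparse rates for maximum likelihood under boundedness and compatibility conditions. These two estimators are not online.

Several of our tools are borrowed. Alternating a batch gradient with stochastic corrections follows streaming SVRG [9]. Scale-dependent step sizes come from multi-scale online learning [10], and the regret analysis uses the self-bounding idea of [11]. Lemma 5 adapts the sampling argument for margins in [12]. Section 4 uses Beck's partial coloring [13] and the local packing method [14]; for earlier sparsification by discrepancy and by eigenvectors, see [15, 16]. Our contributions are the penalized clipping scheme, its potential function, and the reduction of its error to the local minimax error.

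## 3. STOCHASTIC FORMULATION OF PET

The measurement outcomes $y_1,\dots,y_n$ are modeled as independent Poisson variables with means $\langle a_i,x^\natural\rangle$, where $a_i,x^\natural\in\mathbb R^d_+$. Write $v^{(j)}$ for the $j$-th entry of a vector $v$. Put $Y=\sum_iy_i$ and $b_i^{(j)}=a_i^{(j)}/\sum_{i'}a_{i'}^{(j)}$. Let $P$ be the distribution that selects $b=b_i$ with probability $y_i/Y$, and write $Pg$ for the mean of a function $g(b)$. By [17], maximum-likelihood reconstruction is equivalent to finding

$$z^\star\in\operatorname*{arg\,min}_{z\in\Delta}f(z),\qquad f(z):=P[-\log\langle b,z\rangle],$$

where $\Delta$ is the probability simplex. The image corresponding to $z$ is $x^{(j)}=Yz^{(j)}/\sum_ia_i^{(j)}$, and its negative log-likelihood is $Yf(z)$ plus a constant. We call $f(z)-f(z^\star)$ the *error* of $z$.

From now on, $P$ is any finitely supported distribution on $\mathbb R^d_+\setminus\{0\}$, accessed through independent samples. This also covers a stream of fresh detections, in which $b_i$ has probability $\langle b_i,z^\natural\rangle$ for some $z^\natural\in\Delta$. The error is then the Kullback–Leibler divergence of the true detection distribution from the fitted one.

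Fix $z^\star$ and define

$$\rho_z(b):=\frac{\langle b,z\rangle}{\langle b,z^\star\rangle},\qquad \sigma:=\mathbf 1+\nabla f(z^\star).$$

The optimality condition gives $\sigma\ge0$. For $z\ge0$, we have $\langle\sigma,z\rangle=\|z\|_1-P\rho_z$. For $r\ge0$ and $z\ge0$, let

$$\theta(r):=\frac{r-1}{r+1},\qquad h(r):=\frac{(r-1)^2}{r+1}=r-3+\frac4{r+1},\qquad D(z):=\langle\sigma,z\rangle+Ph(\rho_z).$$

The function $\theta$ is increasing, concave, and bounded by one in absolute value, and $h$ is convex. With $\chi(t):=\min\{t^2,|t|\}$,

$$r-3\le h(r)\le r+1,\qquad \tfrac13\chi(r-1)\le h(r)\le\chi(r-1),\qquad \chi(s+t)\le4\chi(s)+4\chi(t).\tag{1}$$

We now define the benchmark. For a family $\mathcal P$ of distributions, let $\mathfrak M_N(\mathcal P)$ be the infimum, over all randomized $\Delta$-valued estimators using $N$ samples, of the worst expected error over $\mathcal P$. For each distribution, the error refers to its own objective and minimizer. For $q\ge z^\star/2$, the *tilt* $P_q$ is the distribution with density $\rho_q/P\rho_q$ with respect to $P$. The *local minimax error* is

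$$\mathfrak M_N(P,\varepsilon):=\mathfrak M_N\big(\{P_q:\mathrm{Hel}^2(P_q,P)\le\varepsilon\}\big),$$

where $\mathrm{Hel}^2(P',P)=\sum_b(\sqrt{P'(b)}-\sqrt{P(b)})^2$. The estimator in this definition may depend on $P$ and $\varepsilon$.

Below, $d,T\ge2$ and $L:=\lceil\log_2(dT)\rceil$. The letter $C$ denotes absolute constants that may change from line to line, and $\|v\|_0$ counts nonzero entries.

## 4. SPARSE ROUNDING

A *rounding* of $z\ge0$ is a random vector $z'\ge0$ that takes finitely many values and has mean $z$. Fix $\tau\in[1/T,1]$. For $\eta\ge\tau$, we say that $P$ is *$\eta$-roundable* if every $z\ge0$ has a rounding with

$$\mathsf E\big[Ph(\rho_{z'})+\tau\|z'\|_0\big]\le\eta+10^6L\,D(z).\tag{2}$$

Roundings appear only in the analysis. This section gives two sufficient conditions for (2).

Both use the *step* that replaces $z$ by $z\pm v$ with a fair random sign, where $|v|\le z$ entry-wise. For $|t|\le r$,

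$$\frac{h(r+t)+h(r-t)}2-h(r)=\frac{4t^2}{(1+r)((1+r)^2-t^2)}\le\frac{4t^2}{(1+r)^2}.$$

Hence, with $q=z+z^\star$, a step increases the expectation of $Ph(\rho_z)$ by at most

$$4P[\rho_v^2/\rho_q^2]=4\langle v,\nabla^2f(q)v\rangle.\tag{3}$$

Define the set of *nearly active* voxels as

$$J:=\{j:(\sigma^{(j)})^2\le\tau\,\partial_j^2f(z^\star)\}.$$

Let $\mu_k$ be the supremum over $q\ge z^\star$ of the $k$-th largest eigenvalue of the $J\times J$ block of $\operatorname{diag}(q)^{1/2}\nabla^2f(q)\operatorname{diag}(q)^{1/2}$. Set $\mu_k=0$ for $k>|J|$. For $q\ge z^\star$ and $v$ supported on the support of $q$, the Cauchy–Schwarz inequality and $\sigma\ge0$ give

$$P\frac{\langle b,|v|\rangle^2}{\langle b,q\rangle^2}\le\sum_j\frac{(v^{(j)})^2}{q^{(j)}}\,P\frac{b^{(j)}}{\langle b,q\rangle}\le\sum_j\frac{(v^{(j)})^2}{q^{(j)}}.\tag{4}$$

Thus $\mu_k\le1$.

**Lemma 1.** *For every $k\ge1$, $P$ is $\eta$-roundable with $\eta=12L\mu_{k+1}+(k+1)\tau$.*

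*Proof.* Given $z$, let $q=z+z^\star$. Consider vectors $v$ supported on $J$ with $|v|\le z$. Orthogonality to the top $k$ eigenvectors imposes at most $k$ homogeneous linear equations on $v$, under which

$$\langle v,\nabla^2f(q)v\rangle\le\mu_{k+1}\sum_j(v^{(j)})^2/q^{(j)}\le\mu_{k+1}\|z\|_1.$$

Take a vertex $v$ of the resulting polytope. It satisfies $|v^{(j)}|=z^{(j)}$ for all but at most $k$ indices in $J$. If $z$ has $s$ nonzero entries in $J$, the step $z\pm v$ leaves at most $(s+k)/2$ in expectation.

After $L$ such steps, at most $k+1$ nonzero entries remain in $J$ in expectation. The steps preserve $\mathsf E\|z\|_1$, and $\|z\|_1\le D(z)+3$ by (1). By (3), the total increase of $\mathsf EPh(\rho_z)$ is at most $12L\mu_{k+1}+4LD(z)$.

Next, round each entry $j\notin J$, independently and without bias, to an adjacent multiple of $\tau/\sigma^{(j)}$. The result is nonzero with probability at most $\sigma^{(j)}z^{(j)}/\tau$ and has variance at most $\tau z^{(j)}/\sigma^{(j)}$. Since $h''\le8$, this increases $\mathsf EPh(\rho_z)$ by at most

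$$4\sum_{j\notin J}\frac{\tau z^{(j)}}{\sigma^{(j)}}\,\partial_j^2f(z^\star)\le4\langle\sigma,z\rangle.$$

Adding these bounds gives (2). □

The next lemma says that an accurate estimator, however expensive, certifies roundability.

**Lemma 2.** *Let $N=\lfloor1/\tau\rfloor$, $0<\gamma\le10^{-8}L^{-2}$, and $1/(\gamma N)\le\varepsilon_0\le L$. Suppose $\mathfrak M_N(P,\varepsilon)\le\gamma\varepsilon$ for all $\varepsilon\ge\varepsilon_0$. Then $P$ is $\eta$-roundable with $\eta=4\cdot10^6L\gamma\varepsilon_0$.*

*Proof.* Fix $z\ge0$ and put

$$q=z+z^\star,\qquad Z=P\rho_q,\qquad \bar h=Ph(\rho_z),$$

$$\varepsilon_1=\varepsilon_0+4\min\{\bar h,1\},\qquad \delta^2=200\big(\gamma\varepsilon_1+\langle\sigma,z\rangle/Z\big).$$

Then $N\delta^2\ge200$. Since $1\le Z\le4+\bar h$ and $\varepsilon_0\le L$,

$$\delta^2\le Z\delta^2\le200\big(4\gamma\varepsilon_0+21\gamma L\bar h+\langle\sigma,z\rangle\big).\tag{5}$$

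Define a seminorm and a symmetric convex set by

$$\|v\|_q^2=Z^{-1}P[\rho_v^2/\rho_q],\qquad \mathcal K=\{v:|v|\le q/2,\ P\rho_v=0\}.$$

For $v\in\mathcal K$, the tilt $P_{q+v}$ has density $p_v=\rho_{q+v}/Z$. Its chi-square divergence from $P_q$ is $\|v\|_q^2\le1/4$.

*Step 1: local packings are small.* Let $v_1,\dots,v_M\in\mathcal K$ have seminorms at most $4\delta$ and pairwise distances larger than $\delta$. We claim that

$$\log M<32N\delta^2+2\log2.\tag{6}$$

We have $P(\sqrt{\rho_q/2}-1)^2\le\bar h/2$. Normalizing a vector at most doubles its distance to a unit vector, so $\mathrm{Hel}^2(P_q,P)\le2\min\{\bar h,1\}$. Therefore, $\mathrm{Hel}^2(P_{q+v_i},P)\le\varepsilon_1+32\delta^2$ for every $i$.

Let $v\in\mathcal K$ and $\hat z\in\Delta$. Comparing $\hat z$ with $(q+v)/\|q+v\|_1$, we see that its error under $P_{q+v}$ is at least

$$P\Big[p_v\log\frac{p_v}{\rho_{\hat z}}\Big]-\log\Big(1+\frac{\langle\sigma,q+v\rangle}Z\Big)\ge P\big(\sqrt{p_v}-\sqrt{\rho_{\hat z}}\big)^2-\frac{3\langle\sigma,z\rangle}{2Z}.$$

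Here we used $P\rho_{\hat z}\le1$, $q+v\le3q/2$, and $\langle\sigma,z^\star\rangle=0$. Also, $p_v\le3\rho_q/(2Z)$ implies $P(\sqrt{p_{v_i}}-\sqrt{p_{v_{i'}}})^2\ge\delta^2/6$ for $i\ne i'$.

Suppose (6) fails. The mutual information between a uniform index $i$ and $N$ samples from $P_{q+v_i}$ is at most $16N\delta^2$. By Fano's inequality, every decoder errs with probability at least $1-(16N\delta^2+\log2)/\log M\ge1/2$. Apply this to the decoder that returns the $\sqrt{p_{v_i}}$ nearest to $\sqrt{\rho_{\hat z}}$ in $L^2(P)$. We get

$$\mathfrak M_N(P,\varepsilon_1+32\delta^2)\ge\frac{\delta^2}{48}-\frac{3\langle\sigma,z\rangle}{2Z}\ge\frac{\delta^2}{75}+\gamma\varepsilon_1>\gamma(\varepsilon_1+32\delta^2).$$

This contradicts the hypothesis and proves (6).

*Step 2: a partial coloring.* Let $M$ be the largest size of a packing as in Step 1. Consider a subset of $\mathcal K/2$ of diameter at most $4s$, where $s\ge\delta$. Subtracting one of its points and scaling by $\delta/s$ maps it into $\{v\in\mathcal K:\|v\|_q\le4\delta\}$. A maximal packing therefore splits it into at most $M$ parts of diameter at most $2s$. Starting from $s=2^{L-1}\delta\ge1$ and repeating $L$ times, we split $\mathcal K/2$ into at most $M^L$ parts of diameter at most $2\delta$.

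Let $\omega$ range over the zero-one vectors supported on the support of $z$, and let $z\cdot\omega$ be the entry-wise product. With $t_\omega=P\rho_{z\cdot\omega}/Z\in[0,1]$, we have $(z\cdot\omega-t_\omega q)/4\in\mathcal K/2$. Classify $\omega$ by the part containing this vector and by the interval of length $\delta$ containing $t_\omega$. By (6), there are at most $(2M)^L\le\exp(36LN\delta^2)$ classes. As $\|q\|_q=1$, any $\omega,\omega'$ in the same class satisfy $\|z\cdot(\omega-\omega')\|_q\le9\delta$.

Write $\nu=\|z\|_0$. By Hoeffding's inequality, a Hamming ball of radius $\nu/4$ has at most $2^\nu e^{-\nu/8}$ points. If $\nu>288LN\delta^2$, some class thus contains $\omega,\omega'$ that differ in more than $\nu/4$ entries. In this case, take a step with $v=z\cdot(\omega-\omega')$. Otherwise, leave $z$ unchanged. In both cases, (3) and $\rho_q\ge1$ show that the result $z^+$ satisfies

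$$\mathsf E\|z^+\|_0\le\tfrac78\|z\|_0+36LN\delta^2,\qquad \mathsf EPh(\rho_{z^+})\le\bar h+324Z\delta^2.$$

*Step 3: iteration.* Apply Step 2 a total of $8L$ times, recomputing $Z$ and $\delta$ each time, and call the result $z'$. Let $B$ be the largest of the $8L$ expectations of $Z\delta^2$. The expectation of $\langle\sigma,\cdot\rangle$ does not change along the way. With $z$ and $\bar h$ referring to the starting point, (5) gives

$$B\le800\gamma\varepsilon_0+200\langle\sigma,z\rangle+4200\gamma L(\bar h+2592LB).$$

Since $\gamma\le10^{-8}L^{-2}$, it follows that $B\le1000\gamma\varepsilon_0+250D(z)$. Using $(7/8)^{8L}d\le1$ and $\tau N\le1$, we obtain

$$\mathsf E\big[Ph(\rho_{z'})+\tau\|z'\|_0\big]\le\bar h+2592LB+\tau+288LB.$$

Because $\tau\le1/N\le\gamma\varepsilon_0$, this implies (2). □

## 5. PET BY CLIPPED EXPONENTIATED GRADIENT

The algorithm works in stages. Each stage has an *anchor* $\zeta\ge\mathbf 1/(dT)$, so that $b^{(j)}/\langle b,\zeta\rangle\le2^L$. We make $L+1$ copies $a=(j,K)$ of each voxel $j$, one for each clipping level $K_a=K\in\{1,2,4,\dots,2^L\}$. For a vector $w\ge0$ indexed by the copies, define

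$$g^{(j,K)}(b)=\min\Big\{\frac{b^{(j)}}{\langle b,\zeta\rangle},K\Big\},\qquad r_w=\langle g,w\rangle,$$

$$z(w)^{(j)}=\sum_Kw^{(j,K)},\qquad \|w\|_K=\sum_aK_aw^{(a)}.$$

A copy with a high level loses little to clipping, but it moves slowly and pays a large penalty. The weights $w$ learn this trade-off for every voxel. The parameters are

$$\ell=\lfloor T/(18L^3)\rfloor,\qquad m=L\ell,\qquad \tau=C_0L^6/m,$$

where $C_0\ge1$ is an absolute constant fixed in Lemma 6. We assume $T\ge CL^8$, so that $\ell\ge1$ and $\tau=\Theta(L^8/T)$ lies in $[1/T,1]$.

---

**Algorithm 1** Clipped Exponentiated Gradient

1. Set $\zeta=\mathbf 1/d$.
2. Repeat the following stage $9L^2$ times.
   - Draw $m$ fresh samples, with empirical distribution $\hat P$. Set $c^{(a)}=1+\tau K_a-\hat Pg^{(a)}$.
   - Set $w_1^{(a)}=1/(d(L+1)K_a)$.
   - For $t=1,\dots,\ell$, draw a fresh sample $b$ and compute
   $$s_t=2\theta(r_{w_t}(b))\,g(b),\qquad w_{t+1}^{(a)}=w_t^{(a)}\exp\Big(-\frac{c^{(a)}+s_t^{(a)}}{8K_a}\Big).$$
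   - Let $\bar w$ be the average of $w_1,\dots,w_\ell$. Replace $\zeta$ by $\zeta^+=\frac12(\zeta+z(\bar w))+\mathbf 1/(dT)$.
3. Output $\hat z=(1-1/T)\,\zeta/\|\zeta\|_1+\mathbf 1/(dT)$.

---

The algorithm draws $9L^2(m+\ell)\le T$ samples. To compute $\hat Pg$, keep for each $j$ the count and the sum of the ratios $b^{(j)}/\langle b,\zeta\rangle$ in each of the intervals $[0,1],(1,2],\dots,(2^{L-1},2^L]$. Counting a logarithm or an exponential as one operation, a stage costs $O(md+\ell dL)=O(md)$. The total is $O(dT)$ operations and $O(dL)$ memory. Restarting with doubled horizons removes the need to know $T$.

Write $\mathrm{err}_T(P):=\mathsf Ef(\hat z)-f(z^\star)$. Since $\hat z\ge z^\star/(dT)$, the error never exceeds $L$. The following proposition is proved in Section 6.

**Proposition 1.** *If $P$ is $\eta$-roundable, then $\mathrm{err}_T(P)\le CL\eta$.*

Combining it with Lemma 1 gives an explicit rate.

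**Theorem 1.** *For every $P$,*

$$\mathrm{err}_T(P)\le C\min_{k\ge1}\Big\{L^2\mu_{k+1}+\frac{L^9k}T\Big\}.$$

In particular, one may take $k$ to be the smaller of $|J|$ and the rank of the system matrix, for which $\mu_{k+1}=0$.

Approximate low rank also suffices. Suppose vectors $\tilde b_i$ span a $k$-dimensional space and $|b_i-\tilde b_i|\le\alpha b_i$ entry-wise. Applying (4) to vectors orthogonal to all $\tilde b_i$ gives $\mu_{k+1}\le\alpha^2$. For example, consider the Gaussian blur $a_i^{(j)}=\exp(-\|p_i-p'_j\|_2^2)$, with all positions in a fixed bounded subset of $\mathbb R^3$. Truncating the series of $\exp(2\langle p_i,p'_j\rangle)$ gives $\alpha=1/T$ with $k=O(\log^3T)$. The error is then $\tilde O(1/T)$ for arbitrary data, with only logarithmic dependence on the grid size.

No algorithm can compete at a single $P$ with the estimator that always outputs $z^\star$. Our main result compares with estimators that must succeed on a neighborhood of $P$.

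**Theorem 2.** *Let $N=\lfloor1/\tau\rfloor=\Theta(T/L^8)$. There is an absolute constant $C_1$ such that, for every $P$, either $\mathrm{err}_T(P)\le C_1L^2/N$, or there is a radius $\varepsilon$ with*

$$\mathrm{err}_T(P)\le\varepsilon\le C_1L^2\,\mathfrak M_N(P,\varepsilon).$$

*Consequently, every family $\mathcal P$ that contains the tilts of its members satisfies*

$$\sup_{P\in\mathcal P}\mathrm{err}_T(P)\le C_1L^2\big(\mathfrak M_N(\mathcal P)+1/N\big).$$

*Proof.* Let $C_1\ge10^8$, $\gamma=1/(C_1L^2)$, and $\varepsilon_0=\mathrm{err}_T(P)\le L$. If both alternatives fail, the hypotheses of Lemma 2 hold. Proposition 1 then gives $\varepsilon_0\le CL^2\gamma\varepsilon_0=(C/C_1)\varepsilon_0$, where $C$ does not depend on $C_1$. This is impossible for $C_1>C$. □

For any system matrix, the family of all distributions on its rows contains its tilts. So does the family of full-support detection distributions generated by the Poisson model. Hence, for each scanner, Algorithm 1 is nearly minimax both as an optimization method on arbitrary data and as a statistical estimator.

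## 6. PROOF OF PROPOSITION 1

We construct a potential function that contracts in every stage. Within a stage, we condition on the anchor and write $\rho=\rho_\zeta$. The unclipped counterpart of $r_w$ is $\bar r_w:=\rho_{z(w)}/\rho\ge r_w$.

### 6.1. The potential

Let $z'$ be the rounding of $z^\star$ given by (2), and put $\xi(b)=\mathsf Eh(\rho_{z'}(b))$. Assign the mass $z'^{(j)}$ to the copy $(j,K)$ with the smallest level satisfying $Kz'^{(j)}\ge12$, or to $K=2^L$ if there is none. In either case, $Kz'^{(j)}\le24+z'^{(j)}$. Let $u$ be the mean of the resulting weight vector; it does not depend on the anchor. Since $D(z^\star)=0$,

$$z(u)=z^\star,\qquad P\xi\le\eta,\qquad \tau\|u\|_K\le25\eta.\tag{7}$$

Let $\phi_K(t)=\int_0^t\min\{1,K/s\}\,ds$. This function is increasing and concave, and $t\phi_K'(t)=\min\{t,K\}$. Define

$$R=r_u,\qquad \Gamma_\zeta=\sum_{j,K}u^{(j,K)}\phi_K\Big(\frac{b^{(j)}}{\langle b,\zeta\rangle}\Big),\qquad W=\rho+R+4\xi-2,$$

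$$G(\zeta)=\|\zeta\|_1+P[\Gamma_\zeta+4\xi]-2,\qquad H=\|\zeta\|_1+P[R+4\xi]-2=\langle\sigma,\zeta\rangle+PW.$$

**Lemma 3.** *We have $R+4\xi\ge\min\{1/\rho,4\}$, and hence $W\ge0$. Moreover,*

$$0\le G(\zeta)\le3LH+4\eta,\qquad f(\zeta/\|\zeta\|_1)-f(z^\star)\le6G(\zeta)+L\eta.$$

*Proof.* Put $t_j=b^{(j)}/\langle b,\zeta\rangle\le2^L$. The level $K$ assigned to $z'^{(j)}$ satisfies $Kz'^{(j)}\ge12$ or $K\ge t_j$. Therefore,

$$z'^{(j)}\min\{t_j,K\}\ge\min\{z'^{(j)}t_j,12\},\qquad z'^{(j)}\phi_K(t_j)\ge\log(1+z'^{(j)}t_j).$$

The sums over $j$ are at least $\min\{\rho_{z'}/\rho,12\}$ and $\log(1+\rho_{z'}/\rho)$, respectively. These are at least $\min\{\rho_{z'},3\}\min\{1/\rho,4\}$ and $\frac13\min\{\rho_{z'},3\}\log(1+1/\rho)$. By (1) and $\mathsf E\rho_{z'}=1$, we have $\mathsf E\min\{\rho_{z'},3\}\ge1-\xi$. This proves the first claim. Since $\log(1/\rho)\le L$, it also gives

$$\log(1/\rho)\le3\Gamma_\zeta+L\xi.\tag{8}$$

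The definition of $\phi_K$ gives $R\le\Gamma_\zeta\le\min\{1/\rho,(1+L)R\}$. If $\rho\ge1/4$, then $\Gamma_\zeta-R\le4\xi$. If $\rho<1/4$, then $R+4\xi\ge4$, so $R\le2W$ and $\Gamma_\zeta-R\le2LW$. Hence $0\le H\le G(\zeta)\le(1+2L)H+4\eta$.

Finally, the error of $\zeta/\|\zeta\|_1$ is

$$\log\|\zeta\|_1-P\log\rho\le\langle\sigma,\zeta\rangle+P[\rho-1-\log\rho].$$

If $\rho\ge1/4$, the integrand is at most $\rho+1/\rho-2\le\rho+\Gamma_\zeta+4\xi-2$. Otherwise, $\Gamma_\zeta+4\xi\ge4$, and (8) bounds the integrand by $6(\rho+\Gamma_\zeta+4\xi-2)+L\xi$. Integrating completes the proof. □

### 6.2. The inner loop

Define the convex function

$$\Psi(w)=\langle c,w-u\rangle+P\big[r_w-1+\tfrac12h(r_w)-2R\,\theta(r_w)\big].$$

**Lemma 4.** *Conditionally on the first $m$ samples of the stage, $\mathsf E\Psi(\bar w)\le C\eta$.*

*Proof.* For $0\le t\le\ell$, put $\tilde w_t^{(a)}=w_{t+1}^{(a)}\exp(c^{(a)}/(8K_a))$. For $t\ge1$, this equals $w_t^{(a)}\exp(-s_t^{(a)}/(8K_a))$. We use $e^x\ge1+x$, the bound $e^{-x}\le1-x+x^2$ for $|x|\le1$, and the inequalities $g^{(a)}\le K_a$ and $r\theta(r)^2\le h(r)$. They give

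$$\langle c,w_t\rangle\le8\|\tilde w_{t-1}\|_K-8\|w_t\|_K,\qquad \langle s_t,w_t\rangle\le8\|w_t\|_K-8\|\tilde w_t\|_K+\tfrac12h_t,$$

where $h_t$ is $h(r_{w_t})$ evaluated at the $t$-th sample. Moreover, since $\log x\le x$,

$$-\sum_{t=1}^\ell\langle c+s_t,u\rangle=8\sum_aK_au^{(a)}\log\frac{\tilde w_\ell^{(a)}}{\tilde w_0^{(a)}}\le8\|\tilde w_\ell\|_K+8\sum_aK_au^{(a)}\log\frac{u^{(a)}}{\tilde w_0^{(a)}}.$$

As $|c^{(a)}|\le2K_a$ and $u^{(a)}\le1$, we have $\|\tilde w_0\|_K\le2$, and the last logarithm is at most $CL$. Summing, and using $\|u\|_K\ge1$,

$$\sum_{t=1}^\ell\big[\langle c+s_t,w_t-u\rangle-\tfrac12h_t\big]\le CL\|u\|_K.$$

Because $2r\theta(r)=r-1+h(r)$, the conditional mean of the $t$-th summand is $\Psi(w_t)$. Jensen's inequality, $L/\ell\le\tau$, and (7) finish the proof. □

### 6.3. The sampling error

The vector $\bar w$ depends on $\hat P$, so we need a bound on $(\hat P-P)r_w$ that is uniform in $w$.

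We use the Vapnik–Chervonenkis relative deviation inequality [18, Theorem 5.1]. For a class of sets with growth function $\Pi$, with probability at least $1-2\delta$, every set $A$ in the class satisfies

$$|\hat P(A)-P(A)|^2\le\frac4m\max\{\hat P(A),P(A)\}\log\frac{4\Pi(2m)}\delta.$$

Consider the sets $\{r_w>s\}$ with $s\in\mathbb R$ and $\|w\|_0\le k$, together with their complements. Sauer's lemma and a count of supports give $\log\Pi(2m)\le CLk$. A union bound over $k$ and the AM–GM inequality yield an event $\mathcal E$ of probability at least $1-1/T$ on which

$$|\hat P(A)-P(A)|\le tP(A)+\frac{CLk}{tm}\tag{9}$$

for all $k\ge1$, all such sets $A$, and all $t\in(0,1]$.

**Lemma 5.** *On $\mathcal E$, for all $w\ge0$ and $\kappa\in(0,1/8]$,*

$$(\hat P-P)r_w\le C\kappa Ph(r_w)+\frac{CL^2\|w\|_0}{\kappa m}+\frac{CL^3\|w\|_K}{\kappa^3m}.$$

*Proof.* Assume $w\ne0$ and write $r=r_w=\min\{r,2\}+(r-2)_+$. We have

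$$\min\{r,2\}-1=\int_1^21\{r>s\}\,ds-\int_0^11\{r\le s\}\,ds.$$

Apply (9) with $t=\kappa|s-1|$ where $|s-1|\ge1/m$, and the trivial bound of one elsewhere. By (1),

$$(\hat P-P)\min\{r,2\}\le\tfrac32\kappa Ph(r)+CL^2\|w\|_0/(\kappa m).$$

For the tail, note that $r\le\|w\|_K$. Fix $2\le s\le\|w\|_K$ and let $k=\lceil3L\|w\|_K/(\kappa^2s)\rceil$. Draw $k$ copies independently with probabilities $K_aw^{(a)}/\|w\|_K$. Form $w'$ by adding weight $\|w\|_K/(kK_a)$ to $a$ each time it is drawn. For each $b$, $r_{w'}$ has mean $r$ and is a sum of independent terms in $[0,\kappa^2s/(3L)]$. The Chernoff and Bernstein inequalities give

$$1\{r>s\}-e^{-L}\le\Pr\big(r_{w'}>(1-\kappa)s\big)\le1\{r>(1-2\kappa)s\}+e^{-L}.$$

Apply (9) to $\{r_{w'}>(1-\kappa)s\}$ with $t=\kappa$, and average over $w'$. As $e^{-L}\le1/m$,

$$\hat P(r>s)\le(1+\kappa)P\big(r>(1-2\kappa)s\big)+\frac{CL^2\|w\|_K}{\kappa^3sm}.$$

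Integrate over $s$, using instead $\hat P(r>s)\le1$ for $s<\|w\|_K/m$. We obtain

$$\hat P(r-2)_+\le(1+\kappa)P\Big(\frac r{1-2\kappa}-2\Big)_++\frac{CL^3\|w\|_K}{\kappa^3m}.$$

The difference $(1+\kappa)(r/(1-2\kappa)-2)_+-(r-2)_+$ vanishes for $r\le3/2$. For $r>3/2$, it is at most $C\kappa r$, and $r\le15h(r)$. □

Lemma 5 is useful only for sparse weights. Since its left-hand side is linear in $w$, rounding extends it to all weights. Define

$$\beta_w=R\big(\theta(\bar r_w)-\theta(r_w)\big)\ge0,\qquad \tilde H(w)=\frac{\|w\|_1+\|\zeta\|_1}2+P\big[(R+4\xi)(1-\theta(\bar r_w))\big]-2.$$

**Lemma 6.** *If $C_0$ is a sufficiently large absolute constant, then on $\mathcal E$, for all $w\ge0$,*

$$(\hat P-P)r_w\le\tfrac12Ph(r_w)+P\beta_w+\tfrac18\big(\tilde H(w)+2H\big)+\tau\|w\|_K+\eta.$$

*Proof.* The constants $C$ here and in Lemma 5 do not depend on $C_0$. Put $z=z(w)$, $V=\tilde H(w)+2H$, and $\bar\rho=(\rho+\rho_z)/2$. Since $1-\theta(\bar r_w)=\rho/\bar\rho$,

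$$V\ge\tfrac12\langle\sigma,z\rangle+P[\tilde W+2W],\qquad \tilde W:=\bar\rho+(R+4\xi)\rho/\bar\rho-2.$$

If $\rho\ge1/4$, Lemma 3 gives $W\ge h(\rho)$ and $\tilde W\ge h(\bar\rho)$; note also that $\rho_z-1=2(\bar\rho-1)-(\rho-1)$. If $\rho<1/4$, then $W\ge2$ and $\tilde W+2W\ge\bar\rho+2$. In both cases, (1) yields $h(\rho)+h(\rho_z)\le C(\tilde W+2W)$. Hence

$$D(z)+Ph(\rho)\le CV.\tag{10}$$

Now let $z'$ be the rounding of $z$ given by (2). Set $w'^{(j,K)}=w^{(j,K)}z'^{(j)}/z^{(j)}$, with $0/0=0$. Then $\mathsf Ew'=w$, $z(w')=z'$, and $\|w'\|_0\le2L\|z'\|_0$. We claim that, for each $b$,

$$\mathsf Eh(r_{w'})\le C\big[h(r_w)+\mathsf Eh(\rho_{z'})+h(\rho)+\xi+\beta_w\big].\tag{11}$$

Suppose first that $\rho\notin[1/2,2]$, or $\rho_z>2$, or $\xi>1/16$. By Jensen's inequality, the bracket is at least $1/16$. Then (11) follows from $\mathsf Eh(r_{w'})\le r_w+1\le h(r_w)+4$.

Otherwise, $R\ge1/4$ and $\bar r_w\le4$, so

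$$\beta_w=\frac{2R(\bar r_w-r_w)}{(1+\bar r_w)(1+r_w)}\ge\frac{\bar r_w-r_w}{50}.$$

Apply (1) to the decomposition

$$r_{w'}-1=\frac{\rho_{z'}-1}\rho-\frac{\rho-1}\rho-(\bar r_{w'}-r_{w'}).$$

The quantity $\bar r_{w'}-r_{w'}$ is nonnegative and has mean $\bar r_w-r_w\le50\beta_w$. This proves (11).

Apply Lemma 5 to $w'$ and average. By (2), (7), (10), and (11),

$$(\hat P-P)r_w\le C\kappa\big[Ph(r_w)+P\beta_w\big]+C\Big(\kappa+\frac{L^3}{\kappa m\tau}\Big)(\eta+LV)+\frac{CL^3\|w\|_K}{\kappa^3m}.$$

Take $\kappa$ to be a small absolute constant divided by $L$. Since $m\tau=C_0L^6$, a large enough $C_0$ gives the claim. □

### 6.4. Contraction

Expanding $c$ in the definition of $\Psi$ gives

$$\begin{aligned}\Psi(w)={}&\|w\|_1-2+P\big[R(1-2\theta(\bar r_w))\big]+(\hat P-P)R-\tau\|u\|_K\\&+\tfrac12Ph(r_w)+2P\beta_w+\tau\|w\|_K-(\hat P-P)r_w.\end{aligned}$$

The first three terms sum to at least $2\tilde H(w)-H-12P\xi$. By Lemma 6 and (7), on $\mathcal E$,

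$$\Psi(w)\ge\tfrac{15}8\tilde H(w)-\tfrac54H+(\hat P-P)R-38\eta.\tag{12}$$

The new anchor satisfies $\langle b,\zeta\rangle/\langle b,\zeta^+\rangle\le1-\theta(\bar r_{\bar w})$. Monotonicity and concavity of $\phi_K$ give $\Gamma_{\zeta^+}\le\Gamma_\zeta-R\,\theta(\bar r_{\bar w})$. Consequently,

$$G(\zeta^+)-G(\zeta)\le\frac{\|\bar w\|_1-\|\zeta\|_1}2+\frac1T-P[R\,\theta(\bar r_{\bar w})]\le\tilde H(\bar w)-H+5\eta.$$

Inequality (12) bounds $\tilde H(\bar w)-H$ by $-H/3$ plus error terms, and Lemma 3 gives $H\ge(G(\zeta)-4\eta)/(3L)$. Thus, on $\mathcal E$,

$$G(\zeta^+)\le\Big(1-\frac1{9L}\Big)G(\zeta)+\frac8{15}\big[\Psi(\bar w)-(\hat P-P)R\big]+C\eta.$$

The variable $(\hat P-P)R$ has mean zero and absolute value at most $\|u\|_K$. Hence $|\mathsf E[1_{\mathcal E}(\hat P-P)R]|\le\|u\|_K/T\le25\eta$. The event $\mathcal E$ depends only on the first $m$ samples of the stage, so Lemma 4 and $G\ge0$ give

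$$\mathsf E\big[1_{\mathcal E}G(\zeta^+)\mid\zeta\big]\le\Big(1-\frac1{9L}\Big)G(\zeta)+C\eta.$$

Let $\mathcal F$ be the event that $\mathcal E$ holds in all $9L^2$ stages. Initially, $\Gamma_\zeta\le d$ and $G(\zeta)\le d+4\eta$. Iterating, the final anchor satisfies

$$\mathsf E[1_{\mathcal F}G(\zeta)]\le e^{-L}(d+4\eta)+CL\eta\le CL\eta.$$

On $\mathcal F$, use Lemma 3 and $f(\hat z)\le f(\zeta/\|\zeta\|_1)+2/T$. The complement of $\mathcal F$ has probability at most $9L^2/T$, and the error there is at most $L$. Since $L^3/T\le\tau\le\eta$, we conclude that $\mathrm{err}_T(P)\le CL\eta$. □

## 7. CONCLUDING REMARKS

One pass, linear time per sample, and nearly linear memory suffice for local minimax optimality in PET, up to logarithmic factors. Applied to a stream of fresh detections, the algorithm minimizes the expected negative log-likelihood of a detection, which addresses a question raised in [1]. Only nonnegativity of the data was used, so the results also apply to log-optimal portfolios and to mixture weights under misspecification.

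The powers of $L$ and the constants are large, and we have run no numerical experiments. We therefore claim no practical speed-up over Stochastic Soft-Bayes. The guarantees concern the expected objective error, not the distance between images.

Two questions remain. Can the loss of $L^8$ in the sample size in Theorem 2 be removed? Does a similar result hold for density matrices, where the entry-wise rounding of Section 4 is unavailable?

## 8. REFERENCES

[1] Y.-H. Li, "Online positron emission tomography by online portfolio selection," in *IEEE Int. Conf. Acoustics, Speech and Signal Processing*, 2020.

[2] L. Orseau, T. Lattimore, and S. Legg, "Soft-Bayes: Prod for mixtures of experts with log-loss," in *Proc. 28th Int. Conf. Algorithmic Learning Theory*, 2017.

[3] C.-N. Chu and Y.-H. Li, "Multiplicative gradient method for log-homogeneous optimization: A unified mirror-descent framework," 2026, arXiv:2610.16335.

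[4] C.-E. Tsai, H.-C. Cheng, and Y.-H. Li, "Fast minimization of expected logarithmic loss via stochastic dual averaging," 2023, arXiv:2311.02557.

[5] R. Jézéquel, D. M. Ostrovskii, and P. Gaillard, "Efficient and near-optimal online portfolio selection," 2022, arXiv:2209.13932.

[6] V. Jouanne, M. L. Santoni, and M. L. Scullin, "Online portfolio selection with regret $O(d\log T)$ in memory and time per round independent of $T$," 2026, arXiv:2612.38058.

[7] S. Compton, G. Lugosi, J. Mourtada, J. Qian, and N. Zhivotovskiy, "Ratio covers of convex sets and optimal mixture density estimation," 2026, arXiv:2602.16142.

[8] A. S. Dalalyan and M. Sebbar, "Optimal Kullback-Leibler aggregation in mixture density estimation by maximum likelihood," 2017, arXiv:1701.05009.

[9] R. Frostig, R. Ge, S. M. Kakade, and A. Sidford, "Competing with the empirical risk minimizer in a single pass," in *Conf. Learning Theory*, 2015.

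[10] S. Bubeck, N. R. Devanur, Z. Huang, and R. Niazadeh, "Multi-scale online learning: Theory and applications to online auctions and pricing," *J. Mach. Learn. Res.*, vol. 20, 2019.

[11] N. Srebro, K. Sridharan, and A. Tewari, "Optimistic rates for learning with a smooth loss," 2010, arXiv:1009.3896.

[12] R. E. Schapire, Y. Freund, P. Bartlett, and W. S. Lee, "Boosting the margin: A new explanation for the effectiveness of voting methods," *Ann. Stat.*, vol. 26, no. 5, 1998.

[13] J. Beck, "Roth's estimate of the discrepancy of integer sequences is nearly sharp," *Combinatorica*, vol. 1, 1981.

[14] Y. Yang and A. Barron, "Information-theoretic determination of minimax rates of convergence," *Ann. Stat.*, vol. 27, no. 5, 1999.

[15] V. Reis and T. Rothvoss, "Approximate Carathéodory bounds via discrepancy theory," 2022, preprint.

[16] S. Hayakawa, H. Oberhauser, and T. Lyons, "Positively weighted kernel quadrature via subsampling," 2021, arXiv:2107.09597.

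[17] A. Ben-Tal, T. Margalit, and A. Nemirovski, "The ordered subsets mirror descent optimization method with applications to tomography," *SIAM J. Optim.*, vol. 12, no. 1, 2001.

[18] S. Boucheron, O. Bousquet, and G. Lugosi, "Theory of classification: A survey of some recent advances," *ESAIM: Probab. Stat.*, vol. 9, 2005.
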